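# ON GENERIC STRONG UNIQUENESS IN LINEAR SEMI-INFINITE OPTIMIZATION WITH UNBOUNDED GRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most solvable linear semi-infinite optimization (LSIO) problems with bounded constraint gradients have a strongly unique solution. An example of Goberna, Todorov and Vera de Serio shows that this can fail for unbounded gradients. For an infinite index set and uniform perturbations of all the data, we determine the connected components of the parameter space in which strong uniqueness is generic among the solvable problems, and those in which it is dense. The answer depends only on one convex set, the *domain* of the component. The main tool is a reduction theorem: on an open dense subset of the solvable problems, each problem is equivalent to one with at most $n$ of its constraints, posed over the closure of the domain. For a closed semialgebraic domain, density and genericity both hold exactly when the domain is a polyhedron. For every $n\ge3$ there are components in which strong uniqueness is dense among the solvable problems but is meager in a nonempty open set of them.

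**Key words.** Linear semi-infinite optimization, strong uniqueness, generic property, support constraint, absolute stability.

**2020 Mathematics Subject Classification.** 90C34, 90C31, 52A20, 54E52.

## 1 Introduction

We consider LSIO problems in $\mathbb R^n$,

$$\pi:\ \operatorname{Inf}\ c'x\quad\text{s.t.}\quad a_t'x\ge b_t,\ t\in T, \tag{1}$$

with a fixed infinite index set $T$. The triples $\pi=(a,b,c)$ form the parameter space $\Pi$, which carries the topology of uniform convergence. No continuity or boundedness is required of $a$ and $b$. Our question is which parts of $\Pi$ have the property that a typical solvable problem has a strongly unique solution.

Nürnberger (1985, [19]) characterized stable strong uniqueness for continuous problems, and Cánovas, Klatte, López and Parra (2007, [6]) related his condition to metric regularity. Helbig and Todorov (1998, [14]) extended the characterization to problems with bounded gradients $\{a_t,\ t\in T\}$. Under that assumption, Goberna, López and Todorov (2003, [11]) proved that strong uniqueness holds on an open dense subset of the solvable problems.

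Goberna, Todorov and Vera de Serio (2012, [12]) studied unbounded gradients, and in particular the *absolutely stable* problems, whose feasible set does not move under small perturbations. Their Example 6.4 is an absolutely stable problem over a disc. All nearby problems have a unique solution, and none has a strongly unique one. Thus two opposite kinds of behavior are known. With bounded gradients, $n$ constraints typically determine the solution. Under absolute stability, no individual constraint matters. This leaves open what happens in between, and what decides whether the theorem of [11] survives.

We answer both questions. The convex set

$$C=\Big\{x\in\mathbb R^n:\ \sup_{t\in T}\,(b_t-a_t'x)<+\infty\Big\} \tag{2}$$

is the same for all problems in a connected component of $\Pi$, and we call it the *domain* of the component. We show that a typical solvable problem is equivalent to a problem over $\operatorname{cl}C$ with $k$ of the original constraints, for some $k\in\{0,\dots,n\}$ (Theorem 3.3). The two known cases have $k=n$ and $k=0$. For each $k$ we give necessary and sufficient conditions for strong uniqueness to be dense, generic, or meager (Theorem 5.1). The conditions concern only $C$ and the dimensions of the faces and normal cones of its closure.

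There are three main consequences. First, the conclusion of [11] holds whenever $C$ has only countably many faces (Theorem 6.1). Second, the phenomenon of [12, Example 6.4] occurs in every component whose domain is closed, semialgebraic and not polyhedral (Theorem 6.2). Third, density and genericity are equivalent for $n\le2$ and inequivalent for every $n\ge3$ (Corollary 5.2 and Theorem 6.3).

Several ingredients come from elsewhere. The domain of a supremum function appears in the subdifferential formulas and optimality conditions of [13] and [8]. The bound on the number of support constraints goes back to [16] and [4], and the property that these constraints determine the solution is used as a hypothesis in scenario optimization [5]. Generic well-posedness and nondegeneracy of convex programs are studied in [15], [20] and [9], and generic partial smoothness over a fixed tame set in [3]. Those properties are compatible with a curved feasible set, and they do not yield strong uniqueness.

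Section 2 collects basic facts, and Section 3 proves the reduction theorem. Section 4 transfers the question to finite-dimensional parameter spaces. Section 5 gives the characterizations, and Section 6 treats particular domains.

## 2 Preliminaries

We use the Euclidean norm and the extended distance

$$d(\pi_1,\pi)=\max\Big\{\|c^1-c\|,\ \sup_{t\in T}\|(a^1_t,b^1_t)-(a_t,b_t)\|\Big\}.$$

The feasible set and the optimal value of $\pi$ are $F$ and $v(\pi)$. A point $\bar x\in F$ is a *strongly unique* solution, with constant $\alpha>0$, if $c'x\ge c'\bar x+\alpha\|x-\bar x\|$ on $F$. As in [12], $\Pi_U$ and $\Pi_{SU}$ denote the sets of problems with a unique and a strongly unique solution.

The connected components of $\Pi$ are the classes of problems at finite distance from each other. Each is open in $\Pi$ and is a complete metric space. For a finite set $S\subset T$ put

$$f^S_\pi(x)=\sup_{t\in T\setminus S}(b_t-a_t'x).$$

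This function is convex and lower semicontinuous (lsc), and its effective domain is the set $C$ in (2). If $d(\pi_1,\pi)<\infty$, then $f^S_{\pi_1}$ has the same effective domain, and

$$|f^S_{\pi_1}(x)-f^S_\pi(x)|\le d(\pi_1,\pi)(1+\|x\|),\qquad x\in C. \tag{3}$$

The *strong Slater condition* (SSC) means that $\inf f^\emptyset_\pi<0$, and a point where $f_\pi^\emptyset<0$ is a *strong Slater point*.

**From now on, $\Gamma$ is a component with domain $C\neq\emptyset$, and $Q=\operatorname{cl}C$.** Components with empty domain contain only inconsistent problems.

Every nonempty closed convex set is the domain of some component. To see this, describe the set by countably many linear inequalities, take all their positive integer multiples, and assign $0'x\ge-1$ to any remaining indices.

We shall use the following standard facts about $\sigma(c)=\inf_{x\in X}c'x$, where $X$ is nonempty, closed and convex (see [21, §§23, 25]).

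**(F1)** The optimal set for the cost $c$ is the superdifferential of $\sigma$ at $c$. It is nonempty and bounded if and only if $\sigma$ is finite near $c$. In that case it is a singleton for almost all nearby costs.

**(F2)** A point is a strongly unique solution for $c$ if and only if it is optimal for all costs near $c$. Such a point exists if and only if $\sigma$ coincides with a linear function near $c$.

The next lemma is a version of known stability results [7].

**Lemma 2.1** *Let $g,g_j$ be proper lsc convex functions with a common effective domain, on which $|g_j(x)-g(x)|\le\delta_j(1+\|x\|)$, where $\delta_j\to0$. Suppose that $\inf g<0$ and $c_j\to c$. Put $v=\inf\{c'x:g(x)\le0\}$, and define $v_j$ likewise. Then $\limsup v_j\le v$.*

*If the limit problem has a nonempty bounded optimal set, then the optimal sets of the approximating problems are nonempty and uniformly bounded for large $j$. Moreover, cluster points of their solutions solve the limit problem, and $v_j\to v$.*

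**Proof.** Fix $y$ with $g(y)<0$. If $g(x)\le0$ and $0<s\le1$, then $(1-s)x+sy$ is feasible for all large $j$. This gives the first assertion.

Under the additional hypothesis, $L=\{x:g(x)\le0,\ c'x\le c'y\}$ has no recession direction, so it lies in an open ball $B$. The closed convex sets $L_j=\{x:g_j(x)\le0,\ c_j'x\le c_j'y\}$ contain $y$ for large $j$. If infinitely many of them met $\operatorname{bd}B$, so would $L$. Hence $L_j\subset B$ eventually, which gives existence and uniform boundedness of solutions. Their cluster points are feasible by lower semicontinuity, and optimal by the first assertion. It follows that $v_j\to v$. $\square$

Let $\Omega$ be the set of problems in $\Gamma$ that satisfy SSC and have a nonempty bounded optimal set. A set is *generic* in an open set $W\subset\Omega$ if it contains a dense $G_\delta$ subset of $W$.

**Lemma 2.2** *(i) $\Omega$ is the interior of the set of solvable problems of $\Gamma$, and it is dense in that set.*

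*(ii) Let $W\subset\Omega$ be open. Then $\Pi_{SU}$ is generic in $W$ if and only if $\operatorname{int}\Pi_{SU}$ is dense in $W$. It is meager in $W$ if and only if $W\cap\operatorname{int}\Pi_{SU}=\emptyset$.*

**Proof.** (i) The set $\Omega$ is open by (3) and Lemma 2.1. If all problems near $\pi$ are solvable, then raising $b$ slightly shows that SSC holds, and (F1) shows that the optimal set is bounded.

Now let $\pi$ be solvable. Then $c\in\operatorname{cl}\operatorname{cone}\{a_t,\ t\in T\}$, since otherwise separation gives a recession direction of descent. By Carathéodory's theorem, a small change of $c$ gives $c=\sum_{i=1}^n\lambda_ia_{t_i}$, with distinct indices and all $\lambda_i>0$. Perturb these $n$ vectors into a basis, changing $c$ so as to keep the $\lambda_i$. Then lower $b$ slightly, so that a fixed point of $F$ becomes a strong Slater point. The resulting problem has bounded level sets, so it belongs to $\Omega$.

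(ii) The problems with a strongly unique solution of constant $1/m$ form a closed subset of $\Omega$. Indeed, Lemma 2.1 allows us to pass to the limit in the defining inequality at each strong Slater point of the limit problem, and these points are dense in its feasible set. Thus $\Pi_{SU}\cap\Omega$ is an $F_\sigma$ subset of $\Omega$, and Baire's theorem applies. $\square$

By (i), questions of density or genericity among the solvable problems of $\Gamma$ can be studied in $\Omega$.

## 3 Support constraints and generic reduction

**Definition 3.1** *An index $t$ is a support index of $\pi\in\Omega$ if deleting the constraint $t$ lowers the optimal value. Let $S(\pi)$ be the set of support indices. We say that $\pi$ has type $k$ if $S(\cdot)$ is constant near $\pi$ and has $k$ elements. The set of problems of type $k$ is denoted by $\Omega_k$.*

For a finite set $S\subset T$, consider the relaxation

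$$\pi_S:\ \operatorname{Inf}\ c'x\quad\text{s.t.}\quad x\in Q,\quad a_t'x\ge b_t,\ t\in S.$$

**Lemma 3.2** *Suppose that $\pi\in\Gamma$ satisfies SSC, that $x$ solves $\pi$, and that $f^S_\pi(x)<0$. Then $x$ solves $\pi_S$.*

**Proof.** Let $y\in C$ satisfy the constraints indexed by $S$. Since $f_\pi^S(y)$ is finite, convexity gives $x+s(y-x)\in F$ for small $s>0$. Hence $c'y\ge c'x$.

Such points $y$ are dense in the feasible set of $\pi_S$. Indeed, moving a point of that set slightly toward a strong Slater point makes the finitely many inequalities strict, and the new point can then be approximated from $C$. $\square$

**Theorem 3.3** *The sets $\Omega_0,\dots,\Omega_n$ are open and disjoint, and their union is dense in $\Omega$. If $\pi\in\Omega_k$ and $S=S(\pi)$, then $\pi$ and $\pi_S$ have the same optimal value and the same optimal set. One of them has a strongly unique solution if and only if the other does.*

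**Proof.** We first recall why $|S(\pi)|\le n$ (cf. [16], [4]). Suppose that $t_0,\dots,t_n$ are distinct support indices. Choose $x_i$ satisfying all constraints except $t_i$, with $c'x_i<v(\pi)$. In particular $c\ne0$. By moving these points toward a solution of $\pi$, we may give them a common cost $\gamma<v(\pi)$. They are then $n+1$ points in a hyperplane. Radon's theorem splits them into two groups whose convex hulls meet. A common point is feasible and has cost $\gamma$, a contradiction.

By Lemma 2.1, $v$ is continuous on $\Omega$, and the value obtained after deleting a fixed constraint is upper semicontinuous. Thus $S(\pi)\subset S(\pi_1)$ for all $\pi_1$ near $\pi$. In any nonempty open subset of $\Omega$, choose a problem with the largest number of support indices. Then $S(\cdot)$ is constant near that problem. This proves density. Openness and disjointness are clear from the definition.

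Now let $S(\cdot)\equiv S$ on an open set $W\subset\Omega$, and let $\pi\in W$. Choose $\varepsilon>0$ such that the closed $\varepsilon$-ball about $\pi$ lies in $W$. Lower $b_t$ by $\varepsilon$ for every $t\notin S$. By (F1), there are costs $c^1$ arbitrarily close to $c$ for which the resulting problem $\pi_1\in W$ has a unique solution $x_1$.

We claim that $x_1\in F$. Otherwise $a_t'x_1<b_t$ for some $t\notin S$. Let $\pi_2\in W$ be obtained from $\pi_1$ by restoring this single coefficient $b_t$. It is solvable, and its feasible set is contained in that of $\pi_1$ and excludes $x_1$. Hence $v(\pi_2)>(c^1)'x_1$. Deleting the constraint $t$ makes $x_1$ feasible again. So $t\in S(\pi_2)=S$, a contradiction.

It follows that $f^S_{\pi_1}(x_1)\le-\varepsilon$. By Lemma 3.2, every feasible point $y$ of $\pi_S$ satisfies

$$(c^1)'y\ge(c^1)'x_1\ge v(a,b,c^1).$$

Letting $c^1\to c$ gives $v(\pi_S)\ge v(\pi)$. The reverse inequality holds because $\pi_S$ is a relaxation. The two values therefore agree throughout $W$, and in particular for all costs near $c$. The remaining assertions follow from (F1) and (F2). $\square$

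**Remark 3.4** If $\pi\in\Omega$ is absolutely stable, then $F=\{f_\pi^\emptyset\le-\varepsilon\}$ for some $\varepsilon>0$, so $f_\pi^\emptyset$ never vanishes. This function is continuous on each segment in $C$, and hence $C=F$. Deleting a constraint cannot enlarge the feasible set beyond $C$. The same is true near $\pi$, so $\pi$ has type $0$. If instead the gradients are bounded, then $C=\mathbb R^n$, and Theorem 5.1(i) will show that only type $n$ occurs.

## 4 Finite-dimensional models

For $x\in Q$ and $u\in\mathbb R^n$, define the inner normal cone and the exposed face

$$N(x)=\{u:\ u'(y-x)\ge0\text{ for all }y\in Q\},\qquad G(u)=\{x\in Q:\ u\in N(x)\}.$$

Let $\mathcal N=\{(x,u):x\in Q,\ u\in N(x)\}$, and let $P$ be the metric projection onto $Q$. The Minty parametrization [18]

$$z\longmapsto(Pz,\ Pz-z) \tag{4}$$

is a Lipschitz homeomorphism of $\mathbb R^n$ onto the closed set $\mathcal N$, with inverse $(x,u)\mapsto x-u$. **Interiors and closures of subsets of $\mathcal N$ are taken relative to $\mathcal N$.**

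For $(x,u)\in\mathcal N$ put

$$q(u)=\dim G(u),\qquad r(x)=n-\dim N(x).$$

Our criteria use the following sets, where $0\le k\le n$:

$$\begin{aligned}
\mathcal N_C&=\operatorname{int}\{(x,u)\in\mathcal N:\ x\in C\},\\
\mathcal E_k&=\{(x,u)\in\mathcal N_C:\ q(u)\le k\le r(x)\},\\
\Sigma_k&=\{(x,u)\in\mathcal N:\ r(x)\le k\}.
\end{aligned}$$

For example, if $Q$ is a convex body in $\mathbb R^3$, then $r$ equals $0$ at vertices, $1$ at ridge points, and $2$ at smooth boundary points.

If $u\in\operatorname{ri}N(x)$ and $y\in G(u)$, the function $w\mapsto w'(y-x)$ is nonnegative on $N(x)$ and vanishes at $u$. It therefore vanishes on $N(x)$. Thus

$$u\in\operatorname{ri}N(x)\ \Longrightarrow\ (G(u)-x)\perp N(x),\quad G(u)\times N(x)\subset\mathcal N,\quad q(u)\le r(x). \tag{5}$$

Fix $k\in\{0,\dots,n\}$. To $p=(A,\beta,c)\in\mathbb R^{k\times n}\times\mathbb R^k\times\mathbb R^n$ we associate the problem

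$$M(p):\ \operatorname{Inf}\ c'x\quad\text{s.t.}\quad x\in Q,\quad Ax\ge\beta.$$

Vector inequalities are componentwise, and they are void when $k=0$. Let $K(p)$ be the set of KKT triples, that is, of $(x,u,\lambda)\in\mathcal N\times\mathbb R^k_+$ with

$$Ax\ge\beta,\qquad c=u+A'\lambda,\qquad\lambda'(Ax-\beta)=0.$$

Under the Slater condition, $A\hat x>\beta$ for some $\hat x\in Q$, the solutions of $M(p)$ are exactly the first components of these triples.

We call $p$ *admissible* if it satisfies the Slater condition, the optimal set of $M(p)$ is nonempty and bounded, and every $(x,u,\lambda)\in K(p)$ has $(x,u)\in\mathcal N_C$ and $\lambda>0$. Let $\mathcal A_k$ be the set of admissible parameters, and let $\mathcal A_k^{SU}$ consist of those with a strongly unique solution.

Lemma 2.1 applies to $M(p)$, with $g=\max\{-1,\max_i(\beta-Ax)_i\}$ on $Q$ and $g=+\infty$ elsewhere. The multipliers are locally bounded because

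$$\lambda'(A\hat x-\beta)\le c'(\hat x-x).$$

Consequently $\mathcal A_k$ is open, the optimal value is continuous on it, and $K$ is compact-valued and upper semicontinuous on it.

Fix a linear order on $T$. For $\pi\in\Omega_k$, let $\rho(\pi)$ be the parameter $(A,\beta,c)$ of $\pi_{S(\pi)}$.

**Proposition 4.1** *The mapping $\rho$ is continuous and open, and its image is a dense subset of $\mathcal A_k$. Moreover, $\Pi_{SU}\cap\Omega_k=\rho^{-1}(\mathcal A_k^{SU})$.*

**Proof.** Locally, $\rho$ is a coordinate projection, so it is continuous and open. The assertion on strong uniqueness will follow from Theorem 3.3 once the values of $\rho$ are known to be admissible.

Let $\pi\in\Omega_k$, $S=S(\pi)$ and $p=\rho(\pi)$. Then $p$ satisfies the Slater condition and has a nonempty bounded optimal set. Take $(x,u,\lambda)\in K(p)$. If $\lambda_t=0$ for some $t\in S$, then $x$ solves $\pi_{S\setminus\{t\}}$. This problem is a relaxation of $\pi$ with the constraint $t$ deleted, so $t$ would not be a support index. Hence $\lambda>0$ and $Ax=\beta$.

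For $(y,w)\in\mathcal N$ near $(x,u)$, the parameter $(A,Ay,w+A'\lambda)$ is near $p$. It thus equals $\rho(\pi_1)$ for some $\pi_1\in\Omega_k$. The point $y$ solves $M(\rho(\pi_1))$, so it solves $\pi_1$ by Theorem 3.3. In particular $y\in C$. This shows that $(x,u)\in\mathcal N_C$, and $p$ is admissible.

To prove density, let $B\subset\mathcal A_k$ be nonempty and open. After shrinking $B$, we may assume that all the corresponding solutions have norm at most $R$. Fix $\pi_0=(a^0,b^0,c^0)\in\Gamma$ and a set $S\subset T$ with $k$ elements. The sets

$$Z_m=\{p\in B:\ \text{some solution }x\text{ of }M(p)\text{ has }f^S_{\pi_0}(x)\le m\},\qquad m\in\mathbb N,$$

are closed in $B$. They cover $B$, because all these solutions lie in $C$. By Baire's theorem, some $Z_m$ contains a nonempty open set $B'$.

Let $W$ consist of the problems $\pi$ such that the parameter of $\pi_S$ lies in $B'$ and

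$$\sup_{t\notin S}\|(a_t,b_t)-(a_t^0,\ b_t^0-m-1)\|<\frac1{1+R}.$$

This is a nonempty open subset of $\Gamma$. For $\pi\in W$, estimate (3) provides a solution $x$ of $\pi_S$ with $f_\pi^S(x)<0$. This point also solves $\pi$. So $W\subset\Omega$ by Lemma 2.2, and $v(\pi)=v(\pi_S)$, which gives $S(\pi)\subset S$.

Suppose that some $t\in S$ is not a support index. Then $x$ solves the problem with $t$ deleted, which has the same domain. Lemma 3.2, applied to that problem, shows that $x$ solves $\pi_{S\setminus\{t\}}$. This gives a KKT triple of $\pi_S$ with $\lambda_t=0$, contrary to admissibility. Hence $S(\cdot)\equiv S$ on $W$, so $W\subset\Omega_k$ and $\rho(W)\subset B$. $\square$

Preimages under a continuous open mapping commute with interior and closure. Since $\rho$ also has dense image, we obtain the following rule:

> A set $X\subset\mathcal A_k$ is dense, has dense interior, or has nonempty interior, if and only if $\rho^{-1}(X)$ has the same property in $\Omega_k$. $\qquad(6)$

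The next lemma uses the covering argument of Anderson and Klee [1]. Part (i) is related to the generic nondegeneracy results in [20] and [9].

**Lemma 4.2** *Fix $A\in\mathbb R^{k\times n}$.*

*(i) For almost every $(\beta,c)$, all $(x,u,\lambda)\in\mathcal N\times\mathbb R^k$ with $Ax=\beta$ and $u+A'\lambda=c$ satisfy $q(u)\le k\le r(x)$.*

*(ii) For almost every $\beta$, the set $\{x\in Q:Ax=\beta,\ r(x)\le k\}$ is at most countable. For $k=0$ this refers to the only value of $\beta$.*

**Proof.** A convex set of dimension at least $n-m$ contains a point with $n-m$ rational coordinates. It therefore meets a member of a fixed countable family of $m$-dimensional affine subspaces. The fibers of the two Lipschitz mappings in (4) are the convex sets $x-N(x)$ and $G(u)-u$. Hence each of the sets

$$\{x:r(x)\le m\},\qquad\{u:q(u)\ge n-m\}$$

is covered by countably many Lipschitz images of $\mathbb R^m$.

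The vectors $Ax$ with $r(x)<k$ are thus covered by countably many Lipschitz images of $\mathbb R^{k-1}$. The vectors $u+A'\lambda$ with $q(u)>k$ are covered by countably many Lipschitz images of $\mathbb R^{n-k-1}\times\mathbb R^k$. The first set is empty if $k=0$, and the second is empty if $k=n$. Both are null, which proves (i).

By the area formula, almost every fiber of a Lipschitz mapping $\mathbb R^k\to\mathbb R^k$ is at most countable [10, §3.3]. Apply this to $A\psi$, for each mapping $\psi$ in the covering of $\{r\le k\}$, to obtain (ii). For $k=0$, the covering itself gives the assertion. $\square$

For an open set $B\subset\mathcal A_k$, let $\mathcal U(B)$ be the set of pairs $(x,u)$ that occur in a KKT triple of some $p\in B$.

**Proposition 4.3** *Let $B$ denote a nonempty open subset of $\mathcal A_k$, and $U$ an open subset of $\mathcal N$.*

*(i) $\mathcal U(B)$ is open and meets $\mathcal E_k$.*

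*(ii) If $U$ meets $\mathcal E_k$, there is a nonempty open set $B'\subset\mathcal A_k$ with $\mathcal U(B')\subset U$. If $U$ meets $\mathcal E_k\cap\mathcal U(B)$, one can take $B'\subset B$.*

*(iii) $B$ meets $\mathcal A_k^{SU}$ if and only if $\mathcal U(B)$ meets $\Sigma_k$.*

*(iv) $B\subset\mathcal A_k^{SU}$ if and only if $\mathcal U(B)\subset\Sigma_k$.*

**Proof.** For $(x,u)\in\mathcal N$ and $\lambda>0$, put

$$\Phi(A,x,u,\lambda)=(A,\ Ax,\ u+A'\lambda).$$

This parameter has $(x,u,\lambda)$ as a KKT triple. Conversely, every KKT triple of an admissible parameter arises in this way.

(i) Openness follows from the continuity of $\Phi$. The second assertion follows from Lemma 4.2(i), applied to a nonempty section of $B$ with $A$ fixed.

(ii) Take $(x,u)\in U\cap\mathcal E_k$, any $A$, and any $\lambda>0$. For the second assertion, choose these so that $\Phi(A,x,u,\lambda)\in B$. Since $q(u)\le k\le r(x)$, an arbitrarily small change of $A$ ensures that

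$$A\text{ is injective on }\operatorname{aff}G(u),\qquad A'\mu\in\operatorname{span}N(x)\ \Longrightarrow\ \mu=0. \tag{7}$$

Let $p=\Phi(A,x,u,\lambda)$. If the Slater condition failed, separating $A(Q-x)$ from the open positive orthant would give $\mu\ne0$ with $-A'\mu\in N(x)$, contrary to (7). Any solution $y$ of $M(p)$ satisfies

$$0=u'(y-x)+\lambda'(Ay-Ax),$$

and both terms are nonnegative. Hence $y\in G(u)$ and $Ay=Ax$, so $y=x$. The second condition in (7) makes the multiplier unique. Thus $K(p)=\{(x,u,\lambda)\}$, and $p$ is admissible. By upper semicontinuity of $K$, a small neighborhood of $p$ serves as $B'$.

(iii) Let $p\in\mathcal A_k$ and $(x,u,\lambda)\in K(p)$. The costs for which $x$ is optimal form the cone $N(x)+A'\mathbb R^k_+$. By (F2),

$$p\in\mathcal A_k^{SU}\iff c\in\operatorname{int}\big(N(x)+A'\mathbb R^k_+\big). \tag{8}$$

This requires $\dim N(x)\ge n-k$. That proves the "only if" parts of both (iii) and (iv).

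Conversely, suppose that $\Phi(A,x,u,\lambda)\in B$ and $r(x)\le k$. Change $u$ and $A$ slightly so that $u\in\operatorname{ri}N(x)$ and $\operatorname{span}N(x)+A'\mathbb R^k=\mathbb R^n$. The new parameter lies in $B$ and satisfies (8), because $\lambda>0$.

(iv) Suppose that $\mathcal U(B)\subset\Sigma_k$, and let $(A,\beta_0,c_0)\in B$. Choose open balls $B_1\ni\beta_0$ and $B_2\ni c_0$ with $\{A\}\times B_1\times B_2\subset B$. By Lemma 4.2(ii), for almost every $\beta\in B_1$, all solutions of the problems $M(A,\beta,c)$, $c\in B_2$, lie in one countable set.

Fix such a $\beta$. The optimal sets are convex and countable, hence singletons. By upper semicontinuity, the solution depends continuously on $c\in B_2$. Its range is connected and countable, so it is constant. The optimal value is therefore linear in $c\in B_2$. By continuity of the optimal value, the same holds for $\beta=\beta_0$. Now (F2) gives strong uniqueness. $\square$

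## 5 Characterizations of dense and generic strong uniqueness

**Theorem 5.1** *For each $k\in\{0,\dots,n\}$:*

*(i) $\Omega_k\neq\emptyset$ if and only if $\mathcal E_k\ne\emptyset$.*

*(ii) $\Pi_{SU}$ is dense in $\Omega_k$ if and only if*
$$\mathcal E_k\subset\operatorname{cl}\Sigma_k.$$

*(iii) $\Pi_{SU}$ is generic in $\Omega_k$ if and only if*
$$\mathcal E_k\subset\operatorname{cl}\,(\mathcal E_k\cap\operatorname{int}\Sigma_k).$$

*(iv) $\Pi_{SU}$ is meager in $\Omega_k$ if and only if $\mathcal E_k\cap\operatorname{int}\Sigma_k=\emptyset$.*

*Consequently, strong uniqueness is dense among the solvable problems of $\Gamma$ if and only if the inclusion in (ii) holds for all $k$. It holds on an open dense subset of them if and only if the inclusion in (iii) holds for all $k$. Both properties depend only on the domain $C$.*

**Proof.** By Proposition 4.1, rule (6) and Lemma 2.2(ii), we may work with $\mathcal A_k^{SU}\subset\mathcal A_k$. There, "generic" becomes "has dense interior" and "meager" becomes "has empty interior". Below, $B$, $B'$ and $B''$ denote nonempty open subsets of $\mathcal A_k$.

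(i) This follows from Proposition 4.3(i) and (ii).

(ii) Suppose that the inclusion holds. Every $\mathcal U(B)$ is open and meets $\mathcal E_k$, so it meets $\Sigma_k$. By Proposition 4.3(iii), every $B$ meets $\mathcal A_k^{SU}$.

Conversely, suppose that $\mathcal A_k^{SU}$ is dense. Every open set $U$ that meets $\mathcal E_k$ contains some $\mathcal U(B')$. The latter set meets $\Sigma_k$, again by Proposition 4.3(iii).

(iii) Suppose that the inclusion holds. Then every $\mathcal U(B)$ meets $\mathcal E_k\cap\operatorname{int}\Sigma_k$. Proposition 4.3(ii), with $U=\operatorname{int}\Sigma_k$, gives $B'\subset B$ with $\mathcal U(B')\subset\Sigma_k$. Hence $B'\subset\mathcal A_k^{SU}$ by Proposition 4.3(iv).

Conversely, suppose that $\mathcal A_k^{SU}$ has dense interior, and let $U$ be an open set that meets $\mathcal E_k$. Choose $B'$ with $\mathcal U(B')\subset U$, and then $B''\subset B'\cap\mathcal A_k^{SU}$. The set $\mathcal U(B'')$ is open, lies in $U\cap\Sigma_k$, and meets $\mathcal E_k$. Thus $U$ meets $\mathcal E_k\cap\operatorname{int}\Sigma_k$.

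(iv) If some $B$ lies in $\mathcal A_k^{SU}$, then $\mathcal U(B)$ is an open subset of $\Sigma_k$ that meets $\mathcal E_k$. Conversely, if $\operatorname{int}\Sigma_k$ meets $\mathcal E_k$, Proposition 4.3(ii) and (iv) give some $B'\subset\mathcal A_k^{SU}$.

The final assertions follow from Lemma 2.2 and Theorem 3.3. $\square$

**Corollary 5.2** *If $k\ge\dim C-1$, then $\Pi_{SU}$ is generic in $\Omega_k$. In $\Omega_0$ it is generic if and only if it is dense. In particular, when $\dim C\le2$, density and genericity of $\Pi_{SU}$ in $\Omega$ are equivalent.*

**Proof.** Let $L$ be the direction space of $\operatorname{aff}C$, and let $m=\dim L$. Every $N(x)$ contains $L^\perp$, so $\Sigma_k=\mathcal N$ for $k\ge m$. For $k=m-1$, the open set $\{(x,u)\in\mathcal N:u\notin L^\perp\}$ contains $\mathcal E_k$ and is contained in $\Sigma_k$. This proves the first assertion.

If $r(x)=0$, then $\{x\}\times\operatorname{int}N(x)$ is open in $\mathcal N$ by (4), and $q=0$ on it by (5). Hence

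$$\Sigma_0\cap\mathcal N_C\subset\operatorname{cl}(\mathcal E_0\cap\operatorname{int}\Sigma_0).$$

Since $\mathcal N_C$ is open, the inclusions in Theorem 5.1(ii) and (iii) are equivalent for $k=0$. $\square$

## 6 Flat, semialgebraic and strictly convex domains

Put $O=\operatorname{int}P^{-1}(C)$. This is the open subset of $\mathbb R^n$ that corresponds to $\mathcal N_C$ under (4).

**Theorem 6.1** *If $P$ is affine in a neighborhood of almost every point of $O$, then $\Pi_{SU}$ is generic in $\Omega$. This holds, in particular, when $C$ or $Q$ has at most countably many faces.*

**Proof.** We use twice the following observation. If $X\subset Q$ is convex and relatively open, then $N(x)$ is the same cone $N_X$ for all $x\in X$, and this cone is orthogonal to $X-X$. Indeed, a linear function that attains its minimum on $X$ is constant on $X$.

Let $B\subset\mathcal A_k$ be nonempty and open. Fix $A$ such that $B_A=\{(\beta,c):(A,\beta,c)\in B\}$ is nonempty. The mapping

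$$\Psi(z,\lambda)=(APz,\ Pz-z+A'\lambda)$$

is Lipschitz between spaces of dimension $n+k$, so it maps null sets to null sets. Also $B_A\subset\Psi(O\times\{\lambda>0\})$. Up to a null set, $O$ is a countable union of open balls on which $P$ is affine. For one of these balls, say $V$, the set

$$Y=B_A\cap\Psi(V\times\{\lambda>0\})$$

is not null.

The set $X=P(V)$ is convex and relatively open. All costs occurring in $Y$ belong to $N_X+A'\mathbb R^k$, so $\dim N_X\ge n-k$. Thus (4) maps $V$ into $\operatorname{int}\Sigma_k$. Choosing a point of $Y$ outside the exceptional set of Lemma 4.2(i), we find that $\mathcal U(B)$ meets $\mathcal E_k\cap\operatorname{int}\Sigma_k$. By Proposition 4.3(ii) and (iv), $B$ meets the interior of $\mathcal A_k^{SU}$. Genericity follows from (6) and Theorem 3.3.

Finally, a convex set is the union of the relative interiors of its faces [21, Theorem 18.2]. Under the last hypothesis, $C$ is therefore covered by countably many relatively open convex sets $X\subset Q$. On the convex set $P^{-1}(X)=X-N_X$, the mapping $P$ is the orthogonal projection onto $\operatorname{aff}X$. Since the boundary of a convex set is null, $P$ is locally affine almost everywhere in $O$. $\square$

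The case $C=\mathbb R^n$ already contains the generic result of [11] quoted in Section 1, for infinite $T$. In place of bounded gradients, it only requires the supremum in (2) to be finite at every point. The theorem also covers every relatively open domain and every domain with polyhedral closure.

For semialgebraic $Q$ the sufficient condition is necessary. By the Tarski–Seidenberg theorem, $Q$ is semialgebraic whenever some problem of $\Gamma$ has a semialgebraic coefficient set $\{(a_t,b_t),\ t\in T\}$. The perturbations remain arbitrary.

**Theorem 6.2** *Let $Q$ be semialgebraic. Then $\operatorname{int}\Pi_U$ is dense in $\Omega$, and the following statements are equivalent:*

*(i) $\Pi_{SU}$ is dense in $\Omega$.*

*(ii) $\Pi_{SU}$ is generic in $\Omega$.*

*(iii) $P$ is affine in a neighborhood of almost every point of $O$.*

*If they fail, $\Gamma$ has a nonempty open subset contained in $\Pi_U\setminus\Pi_{SU}$. If $C$ is closed, they hold if and only if $C$ is a polyhedron.*

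**Proof.** The parameters $p$ for which $M(p)$ has a unique solution form a semialgebraic set. By (F1), its closure contains $\mathcal A_k$. The boundary of a semialgebraic set is nowhere dense, so the interior of this set is dense in $\mathcal A_k$. Theorem 3.3 and (6) show that $\operatorname{int}\Pi_U$ is dense in $\Omega$. If (i) fails, this gives the asserted open subset of $\Pi_U\setminus\Pi_{SU}$.

We already know that (iii)$\Rightarrow$(ii)$\Rightarrow$(i). Assume (i). The functions $Pz$, $r(Pz)$ and $q(Pz-z)$ are semialgebraic. By semialgebraic stratification [2], there are finitely many connected open sets $V_1,\dots,V_s$, covering $\mathbb R^n$ up to a null set, on each of which $P$ is real analytic and the other two functions are constant.

Suppose that $V_i$ meets $O$. Choose $(x,u)\in\mathcal N$ with $x-u\in V_i\cap O$. After a small change of $u$, we may assume that $u\in\operatorname{ri}N(x)$. Put $k=q(u)$. By (5), $(x,u)\in\mathcal E_k$. Theorem 5.1(ii) and the constancy of $r(Pz)$ on $V_i$ force $r(x)=k$.

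By (5) again, $G(u)-N(x)$ is then an $n$-dimensional convex set on which $P$ is the orthogonal projection onto $\operatorname{aff}G(u)$. It contains $x-u$, so its interior meets $V_i$. By analyticity, $P$ is affine on $V_i$. This proves (iii).

Now let $C$ be closed, so that $O=\mathbb R^n$, and assume (i). By the preceding argument and continuity, $P$ agrees at every point with one of finitely many distinct affine mappings. Choose finitely many hyperplanes that contain all points where two of these mappings agree. On each open cell of this arrangement, connectedness shows that $P$ equals a single one of them. Hence $C=P(\mathbb R^n)$ is a finite union of polyhedra. Being closed and convex, it is a polyhedron [21, Theorem 19.6]. The converse follows from Theorem 6.1. $\square$

The domain in [12, Example 6.4] is the closed unit disc, by Remark 3.4, so Theorem 6.2 accounts for that example. In contrast, strong uniqueness is generic when the domain is the open disc. Thus the criteria cannot be expressed in terms of $Q$ alone.

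Our last result shows that, for general domains, the genericity conditions for the types $0,\dots,n-2$ are independent. Convex functions with prescribed dimensions of subdifferentials are constructed in [17]. Here we also need control of where those dimensions occur, and we use the classical method of condensation of singularities.

**Theorem 6.3** *Let $n\ge2$ and $J\subset\{0,\dots,n-2\}$. There is a strictly convex function $h:\mathbb R^{n-1}\to\mathbb R$ such that, in every component with domain $\operatorname{epi}h$, all the sets $\Omega_0,\dots,\Omega_n$ are nonempty and the following hold for $k\le n-2$:*

*(i) If $k\in J$, then $\Pi_{SU}$ is generic in $\Omega_k$.*

*(ii) If $k\notin J$ and $J$ has an element smaller than $k$, then $\Pi_{SU}$ is dense and meager in $\Omega_k$.*

*(iii) If $J\cap\{0,\dots,k\}=\emptyset$, then $\Pi_{SU}\cap\Omega_k=\emptyset$.*

**Proof.** Put $m=n-1$. For $y\in\mathbb R^m$ let $L_jy=(y_{j+1},\dots,y_m)$, with $L_m=0$. For $j\in J$, enumerate $\mathbb Q^{m-j}$ as $\{e_{j1},e_{j2},\dots\}$ without repetitions, and define

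$$h_j(s)=\sum_{i=1}^\infty2^{-i}\big(\|s-e_{ji}\|-\|e_{ji}\|\big),\qquad h(y)=\|y\|^2+\sum_{j\in J}h_j(L_jy).$$

Each $h_j$ is finite and convex, and $h$ is strictly convex. By dominated convergence, directional derivatives of $h_j$ can be computed term by term. Thus $h_j$ is differentiable outside $\mathbb Q^{m-j}$, while $\partial h_j(e_{ji})$ is a ball of radius $2^{-i}$.

Let $\kappa(y)$ be the least $j\in J$ for which $L_jy$ is rational, and put $\kappa(y)=m$ if there is none. The ranges of the matrices $L_j'$ are nested, so the sum rule gives $\dim\partial h(y)=m-\kappa(y)$. At a boundary point $x=(y,h(y))$ of $C=Q=\operatorname{epi}h$ we have

$$N(x)=\{\tau(-\xi,1):\ \tau\ge0,\ \xi\in\partial h(y)\},\qquad r(x)=\kappa(y).$$

Also $q(0)=n$, and $q(u)=0$ for every nonzero normal $u$. Therefore

$$\mathcal E_n=\operatorname{int}C\times\{0\},\qquad\mathcal E_k=\{(x,u)\in\mathcal N:u\ne0,\ r(x)\ge k\}\quad(k\le m). \tag{9}$$

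These sets are nonempty, since $\kappa(y)=m$ when $y_m$ is irrational. Hence every $\Omega_k$ is nonempty.

(i) Let $k\in J$. By (9) and Theorem 5.1(iii), it suffices to prove two assertions about the graph of $\partial h$:

(a) Every $(y,\xi)$ in the graph with $\kappa(y)\ge k$ is a limit of points $(y^\nu,\xi^\nu)$ with $\kappa(y^\nu)=k$ and $\xi^\nu\in\operatorname{ri}\partial h(y^\nu)$.

(b) If $\kappa(y)=k$ and $\xi\in\operatorname{ri}\partial h(y)$, then $\kappa(\tilde y)\le k$ for all $(\tilde y,\tilde\xi)$ in the graph near $(y,\xi)$.

For (a), put $l=\kappa(y)$. Choose $y^\nu\to y$ such that $L_ly^\nu=L_ly$, the vector $L_ky^\nu$ is rational and, if $k\ge1$, the coordinate $y^\nu_k$ is irrational. Then $\kappa(y^\nu)=k$. For $j\in J$ with $j\ge l$, the set $\partial h_j(L_jy^\nu)$ equals $\partial h_j(L_jy)$. For $j\in J$ with $j<l$, the function $h_j$ is differentiable at $L_jy$, so these sets converge to its gradient there. Hence there are $\xi^\nu\in\partial h(y^\nu)$ with $\xi^\nu\to\xi$. A further small change puts them in the relative interiors.

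For (b), write $h=\varphi+\psi\circ L_k$, where $\psi$ collects the terms with $j\ge k$. The convex function $\varphi$ is differentiable at $y$, and

$$\xi=\nabla\varphi(y)+L_k'\eta,\qquad\eta\in\operatorname{int}\partial\psi(L_ky).$$

Write $\tilde\xi=\zeta+L_k'\tilde\eta$, with $\zeta\in\partial\varphi(\tilde y)$ and $\tilde\eta\in\partial\psi(L_k\tilde y)$. As $(\tilde y,\tilde\xi)\to(y,\xi)$, we have $\zeta\to\nabla\varphi(y)$, and so $\tilde\eta\to\eta$. Thus $\tilde\eta$ eventually lies in the interior of $\partial\psi(L_ky)$. Monotonicity of $\partial\psi$ then forces $L_k\tilde y=L_ky$, which proves (b).

(ii) Since $k\notin J$ and $k\le n-2$, the function $r$ never takes the value $k$. So $\mathcal E_k\cap\Sigma_k=\emptyset$, and Theorem 5.1(iv) gives meagerness. If $j\in J$ and $j<k$, then (9) and (a) give

$$\mathcal E_k\subset\mathcal E_j\subset\operatorname{cl}\Sigma_j\subset\operatorname{cl}\Sigma_k.$$

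Density follows from Theorem 5.1(ii).

(iii) Here $\Sigma_k=\emptyset$, and the assertion follows from Propositions 4.1 and 4.3(iii). $\square$

**Example 6.4** Let $n\ge3$ and $J=\{0\}$. By Theorem 6.3 and Corollary 5.2, every solvable problem of the component is a limit of problems with a strongly unique solution. Nevertheless, $\Omega_1$ is a nonempty open set in which these problems form a meager subset, so none of them is stably strongly unique there. This cannot occur for $n\le2$, by Corollary 5.2, or for a semialgebraic domain, by Theorem 6.2.

For $J=\{0,\dots,n-2\}$, on the other hand, strong uniqueness is generic among all solvable problems of the component, although the boundary of its closed domain contains no segment. Hence the semialgebraic hypothesis cannot be dropped from the polyhedral criterion in Theorem 6.2.
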